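# On the Minimax Value of a Prediction Algorithm for Covariate Adjustment in Randomized Trials with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much efficiency a prediction algorithm can guarantee in estimating the average causal effect (ACE) on a survival probability, when only the accuracy of the algorithm is known. We assume Bernoulli randomization, positivity, and censoring that is completely random within each arm. The covariate dimension and the stability of the algorithm are unrestricted.

Given bounds on the prediction risk at finitely many training fractions, we find the exact asymptotic minimax excess mean squared error over all estimators. The excess is measured relative to that of the Kaplan–Meier estimator, in the worst case over algorithms and signal strengths. Its reciprocal is the smallest area under a polynomial with nonnegative coefficients that lies above the reciprocal learning curve. A weighted out-of-bag estimator attains it. For a concave, nondecreasing reciprocal learning curve, the value is the prediction risk at half the sample size.

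If accuracy is known only for leave-one-out fits, and censoring has a density bounded below on a known interval before the time of interest, efficiency can be guaranteed exactly when the root mean squared prediction error is $o(n^{-1/4})$. The lower bounds use specially constructed algorithms and laws, with exactly recorded event times.

## 1 Introduction

Baseline covariates can improve the precision of a randomized trial, and better outcome predictions are expected to give larger improvements. Wager et al. (2016) made this exact for linear adjustments in Gaussian linear models. There, the variance of the adjusted estimator is determined by the prediction error of the fit to the whole trial. For general algorithms, they proved efficiency of leave-one-out adjustment under two conditions. *Risk consistency* says that the average squared prediction error vanishes. *Jackknife compatibility* says that the jackknife variance of the predictions vanishes. Dai, Zheng and Zhang (2018) carried this approach to censored outcomes under conditions of the same two types, and pointed out that their adjustment need not be optimal.

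Much of the related theory also makes the randomness of the fit negligible. Díaz et al. (2019) obtain efficiency for survival outcomes from consistent nuisance estimates, and the cross-fitting theory of Bannick et al. (2023) requires convergence to a fixed function. Otherwise, predictions for different individuals create additional covariance terms. These appear in Wu and Gagnon-Bartsch (2018) and, for observational studies, in Jiang et al. (2022). Such calculations concern particular estimators and do not show whether another estimator could avoid the cost.

The closest lower bounds address different questions. Structure-agnostic theory (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024) treats the fitted function as given, so it does not account for training on the trial itself. Dalalyan et al. (2006) and Li and Simchi-Levi (2026) relate second-order risk to nuisance estimation in models where the nuisance can be learned consistently.

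We ask what the best estimator can guarantee from the learning curve alone. Under completely random censoring and positivity, our contributions are:

- We find the exact minimax value of a learning curve, in the worst case over algorithms and signal strengths. The lower bound covers biased estimators and estimators that know the censoring law. The attaining estimator does not need that law.
- We show that an algorithm's risk can always be matched as excess variance if and only if it is measured at a training fraction of at most one half. The counterexamples have bounded jackknife variance.
- We show that leave-one-out risk consistency alone guarantees no improvement over Kaplan–Meier, whatever estimator is used. Under a density condition on censoring, the threshold for efficiency is the $n^{-1/4}$ rate.

The lower bound is the main new step. It combines symmetric Gaussian noise with additive secret sharing, a standard cryptographic device (Ito et al., 1987). The upper bound uses the Hoeffding (1948) decomposition, in the spirit of the analysis of bagging by Buja and Stuetzle (2006).

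Section 2 gives the notation and the estimator. Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Method

### 2.1 Notations

Let $Z\in\{0,1\}$ be the treatment, with known $\alpha_z=\mathbb P(Z=z)\in(0,1)$. Let $X\in\mathbb R^p$ be the covariates, and let $T^z>0$ and $C^z>0$ be the potential event and censoring times. We observe $n$ independent copies of $O=(X,Z,Y,\Delta)$, where $Y=T^Z\wedge C^Z$ and $\Delta=1(T^Z\le C^Z)$. The dimension $p$ and the law $P$ of $(X,T^0,T^1)$ may depend on $n$. For a fixed time $t$, the ACE is
$$\tau(P)=P(T^1>t)-P(T^0>t).$$

Write $S_z(u|x)=P(T^z>u\mid X=x)$ and $G_z(u)=\mathbb P(C^z>u)$, and let $S_z(u)$ be the marginal survival function. Let $N^C(u)=1(Y\le u,\Delta=0)$, and let $M^C$ be its martingale. Sample averages are denoted by $\mathbb P_n$.

A prediction function $f=\{f_z(u,x):z=0,1;\ 0\le u\le t\}$ aims at
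$$\mu_z(u,x)=P(T^z>t\mid T^z\ge u,X=x).$$
Put $b_f(x)=f_1(0,x)/\alpha_1+f_0(0,x)/\alpha_0$. The augmentation term and the efficient influence function are
$$a(O;f)=-(Z-\alpha_1)b_f(X)+\frac{2Z-1}{\alpha_Z}\int_0^t\frac{f_Z(u,X)}{G_Z(u)}\,dM^C(u),$$
$$\varphi(O)=\frac{(2Z-1)1(Y>t)}{\alpha_ZG_Z(t)}+a(O;\mu)-\tau(P).$$

We use the following standard facts, valid under Conditions 1 and 2 below (Robins and Rotnitzky, 1992; Tsiatis, 2006). For bounded $f$, the variable $a(O;f)$ has mean zero and is uncorrelated with $\varphi(O)$. Its second moment is
$$\|f\|^2=\alpha_0\alpha_1\mathbb E\,b_f(X)^2+\sum_z\frac1{\alpha_z}\int_0^t\mathbb E\{f_z(u,X)^2S_z(u|X)\}\,d\frac1{G_z(u)}.\tag{1}$$
The efficiency bound is $V(P)=\mathbb E\varphi^2$.

Define the centered function $f^\circ_z(u,x)=f_z(u,x)-\mathbb E\{f_z(u,X)\mid T^z\ge u\}$. Then $\|f^\circ\|\le\|f\|$. The Kaplan–Meier difference $\hat\tau_{\rm KM}$ has influence function $\varphi-a(\cdot;\mu^\circ)$ and asymptotic variance
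$$V_{\rm KM}(P)=V(P)+\Gamma(P),\qquad \Gamma(P)=\|\mu^\circ\|^2.$$
We measure an estimator by
$$\mathcal L_n(\hat\tau,P)=\frac{n\,\mathbb E\{\hat\tau-\tau(P)\}^2-V(P)}{\Gamma(P)}.$$
On this scale, the efficiency bound is $0$ and the Kaplan–Meier variance is $1$.

A *learner* is a collection of measurable maps. For each $m$, it turns $m$ records into a prediction function $\hat f_m$ with values in $[0,1]$. Its risk is
$$R_m(P)=\mathbb E\|\hat f_m-\mu\|^2 .$$
If the learner were trained on $m$ external records and $G$ were known, the augmented estimator would have variance exactly $\{V(P)+R_m(P)\}/n$.

### 2.2 Estimation

Let $J$ be a set of $k$ held-out individuals with predictions $f_{iz}(u)$, $i\in J$. Put $b_i=f_{i1}(0)/\alpha_1+f_{i0}(0)/\alpha_0$, and let $\bar b$ be their average. Within arm $z$ of $J$, let $\mathcal Y_z(u)$ be the number at risk, $\bar f_z(u)$ the average prediction among those at risk, and $\hat S_z$ the Kaplan–Meier estimator. Define
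$$\hat A(J)=-\frac1k\sum_{i\in J}(Z_i-\alpha_1)(b_i-\bar b)+\sum_z(2z-1)\sum_{i\in J:Z_i=z}\int_0^t\{f_{iz}(u)-\bar f_z(u)\}\frac{\hat S_z(u-)}{\mathcal Y_z(u)}\,dN_i^C(u),$$
where empty risk sets contribute zero.

Train the learner on $m$ distinct individuals and compute $\hat A(J)$ on the others. Let $\bar A_m$ be the average over all ordered training samples. This is an out-of-bag adjustment, and it does not use $G$.

Fix training fractions $\lambda_1,\dots,\lambda_L\in(0,1)$ and relative risk bounds $r_1,\dots,r_L>0$. Put $m_l=\lfloor\lambda_l(n-1)\rfloor$. Add $(\lambda_0,r_0)=(0,1)$ to represent no adjustment. Let $\mathcal Q$ be the set of polynomials $q$ with nonnegative coefficients and $q(0)\ge1$. Define $H$ by
$$\frac1H=\min\Big\{\int_0^1q(\lambda)\,d\lambda:\ q\in\mathcal Q,\ q(\lambda_l)\ge\frac1{r_l}\text{ for all }l\Big\}.\tag{2}$$
Lemma 1 shows that the minimum is attained and that, with $0^0=1$,
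$$\frac1H=\max\Big\{\sum_{l=0}^L\frac{y_l}{r_l}:\ y_l\ge0,\ \sum_{l=0}^Ly_l\lambda_l^j\le\frac1{j+1}\text{ for all integers }j\ge0\Big\}.\tag{3}$$
For a maximizer $y$, we propose
$$\hat\tau^*=\hat\tau_{\rm KM}+\sum_{l=1}^L\nu_l\bar A_{m_l},\qquad \nu_l=\frac{Hy_l}{r_l}.\tag{4}$$

## 3 Main results

### 3.1 Regularity Conditions

**Condition 1 (Completely random censoring).** The three objects $Z$, $(C^0,C^1)$ and $(X,T^0,T^1)$ are independent. The $\alpha_z$ and $G_z$ do not depend on $n$. Each $G_z$ is continuous, with $G_z(t)>0$.

**Condition 2 (Positivity).** $S_z(t|x)\ge\delta>0$ for all $z$ and $x$.

**Condition 3 (Learning curve).** $R_{m_l}(P)\le r_l\Gamma(P)$ for $l=1,\dots,L$.

Condition 3 concerns accuracy only. It requires neither stability nor convergence of the fit. The last condition is used only in Theorem 4(a).

**Condition 4 (Censoring density).** On a known subinterval of $(0,t)$, the variable $C^0$ has a density bounded away from zero.

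### 3.2 Asymptotics

We first give the guarantee for $\hat\tau^*$ and a lower bound for all estimators. We then combine them, and finally treat leave-one-out fits.

**Theorem 1.** *Under Conditions 1–3,*
$$n\,\mathbb E\{\hat\tau^*-\tau(P)\}^2\le V(P)+H\,\Gamma(P)+Cn^{-1/2}.$$
*The constant $C$ depends only on $\alpha_1$, $G$, $\delta$ and $\max_l\lambda_l$.*

**Theorem 2.** *Assume Condition 1. Fix $q\in\mathcal Q$, $\beta>0$, $s\in(0,1)$ and $\varepsilon>0$, and put*
$$\kappa=1+\frac1{\beta(2\beta+3)},\qquad v=\sum_z\frac1{\alpha_zG_z(t)}.$$
*For all large $n$, there are a dimension $p$, a learner and a nonempty set $\mathcal P_n$ of laws with the following properties.*

*(i) Condition 2 holds on $\mathcal P_n$ with $\delta=(1-s)/4$. Uniformly on $\mathcal P_n$, we have $V_{\rm KM}\to v/4$ and $\Gamma/V_{\rm KM}\to s^2/(2\beta+1)$.*

*(ii) For every $P\in\mathcal P_n$ and $1\le m\le n-1$,*
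$$R_m(P)\le\frac{(1+\varepsilon)\Gamma(P)}{q(m/n)},\qquad m\,\mathbb E\|\hat f_m-\hat f_{m-1}\|^2\le C.$$
*Here $\hat f_{m-1}$ omits one training record, and $C$ does not depend on $n$.*

*(iii) Every estimator, including one that knows $G$ and $\mathcal P_n$, satisfies*
$$\sup_{P\in\mathcal P_n}\mathcal L_n(\hat\tau,P)\ge\frac1{1+\kappa\left(\int_0^1q-1\right)}-\varepsilon.$$

The construction works as follows. A set $A$ of $j$ training records gives a noisy measurement of the prognosis of a new individual $i$. The noise depends only on the unordered set $A\cup\{i\}$. Within the trial, $j+1$ measurements therefore share one noise term, and a shift in that term looks like a treatment effect. These measurements contribute precision proportional to $\lambda^j$ for prediction from $\lambda n$ records. For the treatment effect, they contribute only $1/(j+1)=\int_0^1\lambda^j\,d\lambda$.

Let $\mathcal P(\hat f,\delta)$ be the set of laws that satisfy Conditions 2 and 3 and have $\Gamma(P)\ge\delta$. Define
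$$\mathcal M_n(\delta)=\sup_{p,\ \hat f}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P(\hat f,\delta)}\mathcal L_n(\hat\tau,P).$$
The estimator is chosen after the learner, so it may use complete knowledge of how the learner works.

**Theorem 3.** *Under Condition 1,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal M_n(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal M_n(\delta)=H.$$
*The estimator (4) attains this value.*

We now suppose that accuracy is known only at training size $n-1$.

**Theorem 4.** *Assume Condition 1, and let $\rho_n>0$ be a given sequence.*

*(a) Suppose that Condition 4 holds and $\sqrt n\rho_n\to0$. For every learner, there is an estimator with*
$$n\,\mathbb E\{\hat\tau-\tau(P)\}^2\le V(P)+o(1),$$
*uniformly over the laws that satisfy Condition 2 with a fixed $\delta$ and have $R_{n-1}(P)\le\rho_n$.*

*(b) For each $\varepsilon>0$, there are $\delta,K>0$ with the following property. If $\liminf\sqrt n\rho_n>0$, then for all large $n$ there are a learner and a set $\mathcal P_n$ of laws satisfying Condition 2, $R_{n-1}\le\rho_n$, $\Gamma\ge\delta$ and $V\le\varepsilon V_{\rm KM}$, such that*
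$$\inf_{\hat\tau}\sup_{P\in\mathcal P_n}\mathcal L_n(\hat\tau,P)\ge\frac{\sqrt n\rho_n}{K+\sqrt n\rho_n}-o(1).$$

For example, take $\rho_n=n^{-0.49}$. The leave-one-out predictions are risk consistent, and the efficiency bound can be an arbitrarily small fraction of the Kaplan–Meier variance. Yet no estimator improves asymptotically on Kaplan–Meier uniformly over $\mathcal P_n$. Jackknife compatibility therefore cannot simply be dropped from leave-one-out efficiency theorems, even by changing the estimator.

This conclusion depends on accuracy being known only at size $n-1$. Risk consistency at a fixed training fraction below one does give efficiency by ordinary cross-fitting.

## 4 Examples

**One training fraction.** Suppose that the relative risk at fraction $\lambda$ is at most $r<1$. Put $c(\lambda)=\max_{j\ge0}(j+1)\lambda^j$. The constraints in (3) reduce to $y_0+y_1\le1$ and $y_1\le1/c(\lambda)$. Hence
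$$H=\frac{c(\lambda)\,r}{1-r+c(\lambda)\,r}.$$
Thus $H=r$ exactly when $\lambda\le1/2$. For the training fraction $\lambda=1-1/K$ used in $K$-fold cross-fitting, $c(\lambda)=K(1-1/K)^{K-1}$.

| Training fraction | $c(\lambda)$ | $H$ for $r=0.5$ | $H$ for $r=0.2$ |
|---|---|---|---|
| 1/2 | 1 | 0.500 | 0.200 |
| 2/3 | 1.333 | 0.571 | 0.250 |
| 4/5 | 2.048 | 0.672 | 0.339 |
| 9/10 | 3.874 | 0.795 | 0.492 |

**A concave curve.** Suppose that $R_m\le r(m/n)\Gamma$ for all $1\le m<n$, where $1/r$ is concave and nondecreasing on $[0,1]$ and $r(0)\le1$. An example is $r(\lambda)=1/(1+b\lambda^\gamma)$ with $b>0$ and $0<\gamma\le1$.

The estimator $\hat\tau_{\rm KM}+\bar A_{\lfloor(n-1)/2\rfloor}$ guarantees $r(1/2)$ and needs no knowledge of $r$. A tangent to $1/r$ at $1/2$ belongs to $\mathcal Q$, lies above $1/r$, and has area $1/r(1/2)$. Since Theorem 2(ii) covers all training sizes, the proof of Theorem 3 shows that $r(1/2)$ is minimax. Knowing the better accuracy at larger training sizes does not improve the guarantee.

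**A convex curve.** Let $1/r(\lambda)=1+b\lambda^2$ with $b>0$. The weights $1/4$ at $\lambda=0$ and $3/4$ at $\lambda=2/3$ are feasible in (3). They give $1+b/3$, which is also the area under $1/r$. Training on two thirds of the trial, with shrinkage toward Kaplan–Meier, is therefore minimax.

## 5 Discussion

The learning curve has an exact worst-case value for covariate adjustment, and weighted out-of-bag averaging attains it. Any better guarantee must use more information, such as stability of the learner or a model for the data.

The least favorable laws are artificial. They have very many covariates and store information in the digits of the event times. They show what cannot be proved from accuracy alone, and we do not suggest that forests behave this way on typical data. We have not determined the value for event times on a fixed coarse grid.

The exact constant is approached as the covariate signal becomes weak. At a fixed signal strength, our bounds differ by the factor $\kappa$ in $1/H-1$. This factor is about $1.2$ when covariates could remove a third of the Kaplan–Meier variance, and about $1.02$ when they could remove a tenth.

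Our results concern mean squared error at one time point. We do not claim asymptotic normality for unstable learners, and the upper bounds do not cover covariate-dependent censoring.

## A Additional proofs

### Proof of Theorem 1

We use three lemmas.

**Lemma 1.** *The optima in (2) and (3) are attained and equal.*

*Proof.* For feasible $q$ and $y$,
$$\sum_l\frac{y_l}{r_l}\le\sum_ly_lq(\lambda_l)\le\int_0^1q.$$
Choose $d$ such that $(j+1)\max_l\lambda_l^j\le1$ for all $j>d$. The constraints in (3) with $j>d$ then follow from the one with $j=0$. What remains is the finite linear program dual to (2) restricted to degree at most $d$. Both programs are feasible, so linear programming duality applies. ∎

**Lemma 2.** *Assume Conditions 1 and 2. Let $f$ be a fixed prediction function with values in $[0,1]$, and let $f_{iz}(u)=f_z(u,X_i)$. For $|J|=k$,*
$$\mathbb E\Big\{\hat A(J)-\frac1k\sum_{i\in J}a(O_i;f^\circ)\Big\}^2\le\frac C{k^2}.$$
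*Also,*
$$\mathbb E\big[\hat\tau_{\rm KM}-\tau-\mathbb P_n\{\varphi-a(\cdot;\mu^\circ)\}\big]^2\le\frac C{n^2}.$$

*Proof.* Replacing $f$ by $f^\circ$ leaves $\hat A(J)$ unchanged, so make this replacement. The first term of $\hat A(J)$ differs from its counterpart by the product of the sample means of $Z-\alpha_1$ and $b_{f^\circ}(X)$. These means are independent and centered. Their product has second moment $O(k^{-2})$.

Fix $z$ and $u\le t$. The count $\mathcal Y_z(u)$ is binomial with mean $k\alpha_zS_z(u-)G_z(u)\ge ck$. It is at least half its mean, except with probability $e^{-c'k}$. On $\{\mathcal Y_z(u)>0\}$, the Duhamel identity (Andersen et al., 1993, Section IV.3) states that
$$\hat S_z(u)-S_z(u)=-S_z(u)\int_0^u\frac{\hat S_z(u'-)}{S_z(u')\mathcal Y_z(u')}\,dM_z(u'),\tag{5}$$
where $M_z$ is the sum of the event martingales in that arm. The martingale isometry gives $\mathbb E\{\hat S_z(u)-S_z(u)\}^2\le C/k$. It follows that
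$$D(u)=\frac{\hat S_z(u-)}{\mathcal Y_z(u)}-\frac1{k\alpha_zG_z(u)}\quad\text{satisfies}\quad\mathbb E\{\mathcal Y_z(u)D(u)^2\}\le\frac C{k^2}.\tag{6}$$
Given the risk set, its members' predictions are independent, bounded and centered. Hence $\mathbb E\{\bar f_z(u)^2/\mathcal Y_z(u)\}\le C/k^2$.

The integrands in $\hat A(J)$ sum to zero over the risk set, so $dN_i^C$ may be replaced by $dM_i^C$. Up to sign, the remaining difference in arm $z$ is
$$\sum_{i\in J:Z_i=z}\int_0^t\Big\{f_z^\circ(u,X_i)D(u)-\frac{\bar f_z(u)\hat S_z(u-)}{\mathcal Y_z(u)}\Big\}\,dM_i^C(u).$$
The integrands are predictable and the martingales are orthogonal. The isometry and the preceding bounds prove the first claim.

The Kaplan–Meier influence function is obtained from (5) by replacing $\hat S_z(u'-)/\mathcal Y_z(u')$ with $1/\{n\alpha_zG_z(u')\}$. The isometry and (6), with $k=n$, prove the second claim. ∎

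**Lemma 3.** *Let $g_l(o;o_1,\dots,o_{m_l})$ be square integrable, with mean zero in $o$ for each value of the other arguments. Let $\mathcal U_l$ be its average over all tuples of distinct sample members. If $y$ is feasible in (3), and $\nu_l=0$ whenever $y_l=0$, then*
$$n\,\mathbb E\Big(\sum_l\nu_l\,\mathcal U_l\Big)^2\le\sum_{l:y_l>0}\frac{\nu_l^2}{y_l}\,\mathbb Eg_l^2.$$

*Proof.* Discard the indices with $y_l=0$. Symmetrizing over the training arguments leaves $\mathcal U_l$ unchanged and cannot increase $\mathbb Eg_l^2$. The Hoeffding decomposition in those arguments gives
$$g_l=\sum_{A\subset\{1,\dots,m_l\}}g_{l,|A|}(o;o_A),\qquad\mathbb Eg_l^2=\sum_j\binom{m_l}j\mathbb Eg_{lj}^2.$$
Each $g_{lj}$ has mean zero in every argument, including $o$. Set $g_{lj}=0$ for $j>m_l$, and put $\pi_{lj}=\binom{m_l}j/\binom{n-1}j\le\lambda_l^j$. Then
$$\sum_l\nu_l\,\mathcal U_l=\frac1n\sum_j\sum_{|B|=j+1}\sum_{i\in B}\sum_l\nu_l\pi_{lj}\,g_{lj}(O_i;O_{B\setminus\{i\}}).$$
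Terms with different $B$ are orthogonal. Apply Cauchy–Schwarz first over $i\in B$ and then over $l$:
$$\begin{aligned}n\,\mathbb E\Big(\sum_l\nu_l\,\mathcal U_l\Big)^2&\le\sum_j(j+1)\binom{n-1}j\,\mathbb E\Big(\sum_l\nu_l\pi_{lj}g_{lj}\Big)^2\\&\le\sum_j\Big\{(j+1)\sum_ly_l\pi_{lj}\Big\}\sum_l\frac{\nu_l^2}{y_l}\binom{m_l}j\mathbb Eg_{lj}^2.\end{aligned}$$
The factor in braces is at most one. ∎

To prove the theorem, put $\nu_0=Hy_0$, so that $\sum_{l=0}^L\nu_l=1$. Take $m_0=0$ and $g_0=-a(\cdot;\mu^\circ)$. For $l\ge1$, take $g_l=a\{\cdot;(\hat f_{m_l}-\mu)^\circ\}$. Then $\mathbb Eg_l^2\le r_l\Gamma$ for every $l$.

Apply Lemma 2 conditionally on each training sample, and average by Jensen's inequality. Since $n-m_l\ge(1-\lambda_l)n$,
$$\hat\tau^*-\tau=\mathbb P_n\varphi+\sum_{l=0}^L\nu_l\,\mathcal U_l+\mathrm{Rem},\qquad\mathbb E\,\mathrm{Rem}^2\le C/n^2.$$
A summand of $\mathcal U_l$ with test record $O_i$ is uncorrelated with $\varphi(O_i)$ by orthogonality. It is uncorrelated with every other $\varphi(O_{i'})$ because it has mean zero in $O_i$. By Lemma 3, $n$ times the second moment of the leading terms is at most
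$$V+H^2\Gamma\sum_l y_l/r_l=V+H\Gamma.$$
This is bounded because $H\le1$. Cauchy–Schwarz controls the remainder. ∎

### Proof of Theorem 2

We prove a version that is uniform in $q$, since Theorem 4 needs polynomials of growing degree. Put
$$\omega_z=\frac{2z-1}{\alpha_zG_z(t)\sqrt v},\qquad w_i=\omega_{Z_i}1(C_i^{Z_i}>t),\qquad\xi_m=\sum_{i\le m}w_i^2.$$
Then $\mathbb Ew_i^2=1$ and $\omega_1-\omega_0=\sqrt v$. Let $K_0=\max_z\omega_z^2$ and $\sigma^2=s^2/\{4(2\beta+1)\}$.

**Lemma 4.** *Assume Condition 1. There are $C$ and $n_0$, depending only on $\alpha_1,G,\beta,s$, with the following property. For every $n\ge n_0$ and $q\in\mathcal Q$ of degree $d<n$, there are a learner and a nonempty set $\mathcal P_n$ of laws satisfying Condition 2 with $\delta=(1-s)/4$. On $\mathcal P_n$, for $1\le m<n$,*
$$|V_{\rm KM}-v/4|+|\Gamma-v\sigma^2|\le Cn^{-1/3},\tag{7}$$
$$R_m^{1/2}\le\Big[v\sigma^2\,\mathbb E\frac1{q\{(\xi_m-K_0d)_+/n\}}\Big]^{1/2}+Cn^{-1/3},\tag{8}$$
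$$\mathbb E\|\hat f_m-\hat f_{m-1}\|^2\le C\{1+q'(1)\}/n.\tag{9}$$
*With $\Omega=1+\kappa(\int_0^1q-1)$,*
$$\inf_{\hat\tau}\sup_{P\in\mathcal P_n}n\,\mathbb E\{\hat\tau-\tau(P)\}^2\ge v\Big(\frac14-\sigma^2+\frac{\sigma^2}\Omega\Big)-Cn^{-1/3}.\tag{10}$$

*Proof.* Write $q(\lambda)=1+\sum_{j=0}^dc_j\lambda^j$, with $c_j\ge0$.

**Step 1: the prognostic score.** Let $F_0(u)=e^u/(1+e^u)$. Let $U$ have density proportional to $\{F_0(1-F_0)\}^\beta$, so that $F_0(U)$ has the Beta$(\beta,\beta)$ law. For $\zeta=F_0'(U)$, the beta moments give
$$\mathbb E\zeta=\frac\beta{2(2\beta+1)},\qquad\mathbb E\zeta^2=\kappa(\mathbb E\zeta)^2.$$
The negative log density of $U$ has second derivative $2\beta F_0'$. Its Fisher information for location is therefore $\iota=2\beta\,\mathbb E\zeta$.

Put $F=\frac12+s(F_0-\frac12)$. Then $\mathbb EF(U)=1/2$ and
$$\operatorname{Var}F(U)=\sigma^2=\frac{s^2\,\mathbb E\zeta}{2\beta}=\frac{\{\mathbb EF'(U)\}^2}\iota.\tag{11}$$
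Let $\gamma=\mathbb EF'(U)/(\iota\Omega)$. This is bounded uniformly in $q$, because $\Omega\ge1$. For $|h|\le n^{-1/3}$, define
$$W^z=U+\gamma h\omega_z,\qquad\psi_z(x)=F(x)+h\omega_zF(x)\{1-F(x)\}.$$
An individual with score $U$ will survive past $t$ in arm $z$ with probability $\psi_z(W^z)$. For large $n$, this lies in $[(1-s)/4,\,1-(1-s)/4]$.

**Step 2: a random law.** Fix $n$ and take a large integer $N$. Draw independent copies $U_1,\dots,U_N$ of $U$. For every $j$ with $c_j>0$ and every $B\subset\{1,\dots,N\}$ of size $j+1$, independently draw
$$\eta_B\sim\mathcal N\Big(0,\ \frac{n^j}{\kappa\iota c_j\,j!}\Big).$$
For each such $B$, each $\ell\in B$, and each assignment $(z_k)_{k\in A}$ of arms to $A=B\setminus\{\ell\}$, define a *message about $\ell$*:
$$\mathsf M=U_\ell\prod_{k\in A}\omega_{z_k}+\eta_B.\tag{12}$$

For each message and each $k\in A$, draw a new independent uniform variable on $[0,1)$. Call it a *pad*, owned by the pair $(k,z_k)$. The *ciphertext* of the message is $F_0(\mathsf M)$ plus the sum of its pads, modulo one. Let $x_\ell$ consist of the label $\ell$ and all ciphertexts of messages about $\ell$.

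Fix Borel injections $e_-$ and $e_+$ from the space of pad vectors into $(t-1/N,t)$ and $(t,t+1/N)$, respectively. Given $h$ and all these draws, define $P$ as follows.

- Choose $\ell$ uniformly from $\{1,\dots,N\}$, and set $X=x_\ell$.
- Independently for each $z$, obtain $T^z$ by applying $e_+$ to the pads owned by $(\ell,z)$ with probability $\psi_z(U_\ell+\gamma h\omega_z)$, and by applying $e_-$ otherwise.

This is a finitely supported law satisfying Condition 2. An observed event time reveals the pads owned by that label in its assigned arm.

Call a sample *regular* if its labels are distinct and no censoring time falls in $[t-1/N,t+1/N]$. For fixed $n$, this event has probability tending to one as $N\to\infty$, uniformly in the draws. On it, $w_i=\omega_{Z_i}\Delta_i$.

**Step 3: the learner.** Given a test covariate $x_\ell$, the learner reads the pads from the uncensored training records. It decodes the messages about $\ell$ for all available subsets $A$ of those records, in their observed arms. It returns the posterior mean of $F(U_\ell)$ given these messages, using the law of $U$ and model (12). The same prediction is used for both arms and all times. If labels coincide or the input has the wrong form, it returns $1/2$.

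Consider a regular sample and average over the scores and noises. Given $w_1,\dots,w_m$, the messages are Gaussian measurements of $U_\ell$ with independent errors. Their total precision is $\Theta_m=\kappa\iota(\hat q_m-1)$, where
$$\hat q_m=1+\sum_j\frac{c_j\,j!}{n^j}\sum_{A\subset\{1,\dots,m\},\,|A|=j}\ \prod_{i\in A}w_i^2\ \ge\ q\{(\xi_m-K_0d)_+/n\}.\tag{13}$$
For the inequality, sum successively over $j$ distinct indices. Each sum omits at most $d$ terms, each at most $K_0$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}g\le\mathbb E(g'^2/\Phi'')$ under a density $e^{-\Phi}$ with $\Phi''>0$. Our posterior has $\Phi''=2\beta F_0'+\Theta_m$. Given the $w_i$, the mean squared error for $F(U_\ell)$ is therefore at most
$$s^2\,\mathbb E\frac{\zeta^2}{2\beta\zeta+\Theta_m}\le s^2\,\mathbb E\zeta\,\frac{\kappa\,\mathbb E\zeta}{2\beta\kappa\,\mathbb E\zeta+\Theta_m}=\frac{\sigma^2}{\hat q_m}.\tag{14}$$
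Here we applied Jensen's inequality to the concave map $x\mapsto x/(2\beta x+\Theta_m)$ under the size-biased law of $\zeta$, whose mean is $\kappa\,\mathbb E\zeta$.

An additional Gaussian measurement of precision $\Theta'$ carries conditional mutual information at most $\Theta'\operatorname{Var}(U)/2$. By Pinsker's inequality, it changes the posterior mean of $F(U)$ by at most $\Theta'\operatorname{Var}(U)/4$ in mean square. Moreover,
$$\mathbb E(\Theta_m-\Theta_{m-1})=\kappa\iota\sum_{j\ge1}\frac{c_j\,j!}{n^j}\binom{m-1}{j-1}\le\frac{\kappa\iota\,q'(1)}n.\tag{15}$$

**Step 4: guarantees for individual laws.** Keep $n$ and $h$ fixed, and let $N\to\infty$. Irregular samples, and the part of (1) over $[t-1/N,t]$, contribute $o(1)$.

Apart from these contributions, $R_m(P)$ is an average over tuples of $m+1$ distinct labels. Each summand is a bounded function of the scores and noises indexed within its tuple. Disjoint tuples give independent summands, so the variance of the average tends to zero. Thus $R_m(P)$ converges in probability to the corresponding expectation. The same holds for $\mathbb E\|\hat f_m-\hat f_{m-1}\|^2$.

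For a prediction error $e$ that is constant in time, (1) gives
$$\|e\|^2\le\sum_z\frac{\mathbb Ee_z(X)^2}{\alpha_zG_z(t)}.$$
Also $|\psi_z(W^z)-F(U)|\le C|h|$. Hence (13)–(15) imply that (8) and (9) hold for all $m<n$ with probability tending to one, after enlarging $C$.

Abbreviate $\psi_z=\psi_z(W^z)$. The law of large numbers and continuity of $G_z$ give the following limits in probability:
$$\tau(P)\to\tau_h:=\mathbb E(\psi_1-\psi_0),\qquad V_{\rm KM}(P)\to\sum_z\frac{\mathbb E\psi_z(1-\mathbb E\psi_z)}{\alpha_zG_z(t)},$$
$$V(P)\to\sum_z\frac{\mathbb E\{\psi_z(1-\psi_z)\}}{\alpha_zG_z(t)}+\operatorname{Var}(\psi_1-\psi_0).$$
The last two limits are $v/4+O(h)$ and $v(1/4-\sigma^2)+O(h)$. Thus (7) also holds with probability tending to one. Let $\mathcal P_n$ consist of the constructed laws, over all $|h|\le n^{-1/3}$, that satisfy (7)–(9).

**Step 5: reduction to a parametric experiment.** Average over the draws in Step 2 and consider a regular trial sample. Index the scores and noises by sample members. Give the statistician all censoring times, and also $W_i=U_i+\gamma hw_i$ for every uncensored individual.

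Each pad occurs in exactly one ciphertext. A ciphertext with an unrevealed pad is therefore uniform and independent of everything else observed. The other ciphertexts are determined by revealed pads and by messages of two kinds.

1. A message about a censored individual $i$ involves $U_i$ and a noise $\eta_B$ for which $i$ is the only censored member of $B$. These variables occur only in decodable messages about $i$. Given the $w_i$, such messages are independent of the remaining messages and outcomes, and their law does not depend on $h$.

2. A message about an uncensored individual $i$ has $B$ entirely uncensored. It equals
$$W_i\prod_{k\in B\setminus\{i\}}w_k+D_B,\qquad D_B=\eta_B-\gamma h\prod_{k\in B}w_k.$$
The same $D_B$ appears for every $i\in B$.

Consequently, a regular sample can be simulated without knowing $h$ from the following *reduced experiment*. It contains the treatments and censoring times, the pairs $\{W_i,1(T_i^{Z_i}>t)\}$ for individuals with $w_i\ne0$, and the variables $D_B$ for sets of such individuals. This experiment does not depend on $N$.

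Its likelihood factors into the design, the $W_i$, the $D_B$, and the survival indicators given the $W_i$. Since $\mathbb E\prod_{k\in B}w_k^2=1$, its Fisher information is
$$I(h)=\gamma^2\iota\Big\{n+\kappa\sum_j\binom n{j+1}\frac{c_j\,j!}{n^j}\Big\}+n\Big\{\frac14-\sigma^2+O(h)\Big\}.$$
We have $\binom n{j+1}j!/n^j\le n/(j+1)$. By (11), the first term is therefore at most $n\gamma^2\iota\Omega=n\sigma^2/\Omega$.

Put $\Lambda=1/4-\sigma^2+\sigma^2/\Omega$. Uniformly in $q$, the number $\Lambda$ is bounded away from zero, and
$$I(h)\le n\{\Lambda+O(|h|)\},$$
$$\frac{d\tau_h}{dh}=(\omega_1-\omega_0)\Big\{\gamma\,\mathbb EF'(U)+\frac14-\sigma^2\Big\}+O(h)=\sqrt v\,\Lambda+O(h).$$

**Step 6: the lower bound.** Give $h$ the squared-cosine prior on $[-n^{-1/3},n^{-1/3}]$. It vanishes at the endpoints and has Fisher information $I_0=\pi^2n^{2/3}$. The reduced experiment is a smooth one-parameter model. The van Trees inequality (Gill and Levit, 1995) gives, for every possibly randomized estimator,
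$$n\,\mathbb E(\hat\tau-\tau_h)^2\ge\frac{n\,(\mathbb E\,d\tau_h/dh)^2}{\mathbb EI(h)+I_0}\ge v\Lambda-Cn^{-1/3}.$$

In the original experiment, we may restrict estimators to $[-1,1]$, so the loss is bounded. As $N\to\infty$, the sample is regular and $P\in\mathcal P_n$ with probability tending to one. Also $\tau(P)-\tau_h\to0$ in probability. Hence the maximal risk on $\mathcal P_n$ is at least the reduced Bayes risk minus $o(1)$, uniformly over estimators. Choosing $N$ large enough proves (10). ∎

To deduce Theorem 2, fix $q$. Part (i) follows from (7). The function $1/q$ is bounded and uniformly continuous on $[0,\infty)$, and
$$\max_{m<n}\mathbb E\big|(\xi_m-K_0d)_+-m\big|/n\to0.$$
Since $1/q(m/n)\ge1/q(1)$, inequalities (7)–(9) give (ii). Finally, (7) and (10) give (iii). ∎

### Proof of Theorem 3

Theorem 1 gives $\limsup_n\mathcal M_n(\delta)\le H$ for every $\delta>0$.

For the converse, let $q^*$ attain (2). Apply Theorem 2 with $q=(1+2\varepsilon)q^*$ and $s=1/2$. Since $m_l/n\to\lambda_l$, Condition 3 holds on $\mathcal P_n$ for large $n$. By part (i), $\mathcal P_n\subset\mathcal P(\hat f,\delta)$ for all sufficiently small $\delta$, depending on $\beta$. Since $\kappa\ge1$, part (iii) gives
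$$\lim_{\delta\downarrow0}\liminf_n\mathcal M_n(\delta)\ge\frac H{\kappa(1+2\varepsilon)}-\varepsilon.$$
Let $\varepsilon\to0$ and $\beta\to\infty$. ∎

### Proof of Theorem 4

**Part (a).** We create a larger held-out set by replacing its records with artificial censored records. For large $n$, put
$$M=\min\Big[\big\{\log\big(1/(\sqrt n\rho_n)\big)\big\}^{1/4},\ n^{1/4}\Big],\qquad k=\lceil M\sqrt n\rceil.$$
Then $M\to\infty$, and $e^{CM^2}\sqrt n\rho_n\to0$ for every constant $C$.

An artificial record keeps $X$, sets $Z=\Delta=0$, and draws $Y$ uniformly from the interval in Condition 4. By Conditions 2 and 4, its law has a density $\ell$ with respect to the law of $O$. This density is bounded by a constant $B$ that does not depend on $P$.

For each set $J$ of size $k$ and each $i\in J$, form a training sample $\mathcal D_{J,i}$. It contains the real records outside $J$ and artificial records for $J\setminus\{i\}$, in uniformly random order. It has size $n-1$ and is independent of $O_i$. Let $\hat f^{J,i}$ be the resulting fit. Compute $\hat A(J)$ using $\hat f^{J,i}$ at $X_i$, and let $\bar A$ be the average over $J$. Our estimator is $\hat\tau_{\rm KM}$ plus $\bar A$ truncated to $[-\sqrt{M/n},\sqrt{M/n}]$.

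Relative to $n-1$ real records, the density of $\mathcal D_{J,i}$ is the average of $\prod\ell$ over subsets of size $k-1$. By Maclaurin's inequality, this is at most the $(k-1)$th power of the sample mean of $\ell$. Let $\chi_{J,i}$ indicate that the sum of $\ell$ over $\mathcal D_{J,i}$ is at most $n+(B+1)k$. On that event, the density is at most $e^{CM^2}$. Therefore
$$e^{J,i}=\chi_{J,i}(\hat f^{J,i}-\mu)\quad\text{satisfies}\quad\mathbb E\|e^{J,i}\|^2\le e^{CM^2}\rho_n.\tag{16}$$
All the $\chi_{J,i}$ equal one on $E=\{\sum_{i\le n}\ell(O_i)\le n+k\}$. Chebyshev's inequality gives $\mathbb P(E^c)\le B/M^2$.

The statistic $\hat A(J)$ is linear in the predictions. On $E$, it equals $\hat A(J;\mu)+\hat A(J;e)$, where the second argument specifies the predictions used.

Condition on the records outside $J$, the covariates in $J$, and the auxiliary randomness. The errors $e^{J,i}(\cdot,X_i)$ are then fixed, while the treatments and censoring times in $J$ retain their original laws. Centering reduces sums of squares, and each risk set has size at least $ck$ except with exponentially small probability. Independence of the treatments, the martingale isometry and (16) give
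$$\mathbb E\hat A(J;e)^2\le\frac C{k^2}\sum_{i\in J}\mathbb E\|e^{J,i}\|^2+Ce^{-ck}\le\frac{Ce^{CM^2}\rho_n}k+Ce^{-ck}=o(1/n).$$
By Jensen's inequality, the same bound holds after averaging over $J$. By Lemma 2, the average of $\hat A(J;\mu)$ differs from $\mathbb P_na(\cdot;\mu^\circ)$ by $O(1/k)=o(n^{-1/2})$ in $L^2$.

Truncation is a contraction. Off $E$, two truncated values differ by at most $2\sqrt{M/n}$, which contributes at most $4M\,\mathbb P(E^c)/n=o(1/n)$ in mean square. The variable $\sqrt n\,\mathbb P_na(\cdot;\mu^\circ)$ has a bounded fourth moment, so truncating it at $\pm\sqrt M$ has a vanishing effect in $L^2$.

Together with the second claim of Lemma 2, this gives $\hat\tau-\tau=\mathbb P_n\varphi+o(n^{-1/2})$ in $L^2$, uniformly in $P$. Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk.

**Part (b).** Choose $\beta$ small and $s$ close to one, so that $1-s^2/(2\beta+1)<\varepsilon$. Apply Lemma 4 with
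$$q(\lambda)=1+\frac{K_1}{\rho_n}\lambda^d,\qquad d=\lfloor\sqrt n\rfloor,$$
where the constant $K_1$ is chosen below. By (7), for large $n$ we have $V\le\varepsilon V_{\rm KM}$, and $\Gamma$ is bounded away from zero.

Put $x=(\xi_{n-1}-K_0d)/n$. On $\{x\ge1/2\}$,
$$x^{-d}\le e^{2d|1-x|}\le C\exp\big\{2|\xi_{n-1}-(n-1)|/\sqrt n\big\}.$$
By Hoeffding's inequality, the right side has bounded expectation, and $\mathbb P(x<1/2)\le e^{-cn}$. Hence
$$\mathbb E\frac1{q(x_+)}\le\frac{C\rho_n}{K_1}+e^{-cn}.$$
Since $n^{-2/3}=o(\rho_n)$, inequality (8) gives $R_{n-1}\le\rho_n$ for large $n$, once $K_1$ is large enough. Finally,
$$\Omega=1+\frac{\kappa K_1}{\rho_n(d+1)}\le1+\frac{\kappa K_1}{\sqrt n\rho_n}.$$
The claim follows from (7) and (10), with $K=\kappa K_1$. ∎
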